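# Plug-in bandwidth selection in partly linear regression models with replaced observations: minimax rates and optimal empirical influence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the optimal bandwidth of a robust estimator in a partly linear model with fixed quasi-uniform design and symmetric errors. Boente and Rodriguez (2008) proved that a robust plug-in selector is strongly consistent when all observations follow the model. Here an adversary who has seen the sample may replace the responses and linear covariates of $m$ of the $n$ observations. For any prescribed $m=o(n)$, we give a plug-in selector that remains strongly consistent, with no additional smoothness. We then consider known Hölder classes, with bounded smooth scores, $M$-scales, covariate errors having at most Cauchy tails, and uniform nondegeneracy conditions. Over these classes we determine the minimax relative error up to constants for every $m$, and one selector attains it without knowing $m$. Under the same conditions we determine the minimax error subject to a bound on the worst-case empirical influence. This gives the least influence compatible with the optimal rate.

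*AMS Subject Classification:* Primary 62F35, Secondary 62G05, 62C20.

*Key words and phrases:* Bandwidth Selectors; Empirical Influence; Minimax Rates; Partly Linear Models; Replacement Contamination.

## 1 Introduction

In a partly linear model the response depends linearly on a vector $\mathbf x_i\in\mathbb R^p$ and smoothly on a design point $t_i\in[0,1]$. Following Speckman (1988), we let the covariates depend smoothly on the design too:
$$y_i=\mathbf x_i^{\rm T}\beta+g(t_i)+\epsilon_i,\qquad \mathbf x_i=\phi(t_i)+\eta_i,\qquad 1\le i\le n. \tag{1}$$
Kernel estimators of $\beta$ require a bandwidth. Linton (1995) chose it by minimizing a second order approximation to the mean square error of the least squares estimator. Boente and Rodriguez (2008) did the same for the robust three-step estimator of Bianco and Boente (2004). For a kernel of order $\nu\ge2$, their bandwidth has the form
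$$h_{opt}=\left\{\frac{V}{(n\,\mathbf w^{\rm T}\theta)^2}\right\}^{1/(4\nu+1)},\qquad \theta=\int_0^1g^{(\nu)}(t)\,\phi^{(\nu)}(t)\,dt, \tag{2}$$
where $V$ and $\mathbf w$ depend on $\beta$ and on the law of the errors. Their Theorem 3.1 states that a robust plug-in selector satisfies $\widehat h/h_{opt}\to1$ almost surely, provided its pilot estimators are consistent. That theorem gives no rate, and it concerns samples that follow (1). They examined the effect of outliers and the empirical influence numerically.

In this paper we determine how well (2) can be estimated when a fraction $\alpha=m/n$ of the pairs $(y_i,\mathbf x_i)$ is replaced arbitrarily. We first construct a plug-in selector that is strongly consistent for any prescribed $m=o(n)$, when $g$ and $\phi$ have only $\nu$ continuous derivatives. Suppose next that $g$ and $\phi$ lie in known Hölder balls of orders $a>\nu$ and $b>\nu$, and put
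$$s=\min(a,b),\qquad S=\max(a,b),\qquad D=a+b-2\nu .$$
Under the conditions on scores, scales and errors in Section 3.3, the minimax relative error is of exact order
$$\Big(\frac1n+\frac{\alpha}{\sqrt n}\Big)^{\frac{D}{a+b+1/2}}+\Big(\frac1{\sqrt n}+\alpha\Big)^{\frac DS}+n^{-\frac{s-\nu+1}{2s+1}}+\alpha^{\frac{s-\nu+1}{s+1}} . \tag{3}$$
This order is attained without knowledge of $m$. Under the same conditions we also find the exact cost of bounding the worst-case empirical influence. That is a version, for bandwidths and at the level of rates, of the optimality problem of Hampel (1974).

Several parts of (3) have precedents. When $m=0$ and $a=b$, the first term is the nonparametric rate for integrated squared derivatives; see Bickel and Ritov (1988), Donoho and Nussbaum (1990), Huang and Fan (1999) and, for inner products, Singh, Sriperumbudur and Póczos (2018). Hall and Marron (1991) derived lower bounds for bandwidth selection from such functionals. Rates that depend on the sum of two smoothness indices appear in Robins et al. (2009). The third term is the usual rate for a derivative of order $\nu-1$ at a point. None of these works allows outliers.

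Under contamination, Du et al. (2018) and Li and Neykov (2026) give minimax rates for the regression function itself. Regimes in which noise interacts with contamination or misspecification are known in testing (Canonne et al., 2023; Li and Neykov, 2023; Kania et al., 2025). Estimation under sensitivity constraints is studied, for other problems, by Chakraborty, Luo and Barber (2026) and Iverson et al. (2026). We know of no earlier minimax result for (2), nor for $\theta$ under replacement or under an influence constraint.

Section 2 introduces robust estimators of $\theta$. Section 3 defines the selectors and gives their consistency and minimax rate. Section 4 treats the empirical influence, and Section 5 discusses the scope of the results. The proofs are collected in the Appendix.

## 2 Robust estimation of the integrated product of derivatives

Let $Z=((y_i,\mathbf x_i))_{i\le n}$ be the sample generated by (1). For two samples, $d(z,z')$ is the number of indices at which they differ. The estimators are computed from an observed sample $z$ with $d(z,Z)\le m$, as in the replacement model of Donoho and Huber (1983). The design points are not altered.

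Put $\phi_0=g+\beta^{\rm T}\phi$ and $u_i=\epsilon_i+\beta^{\rm T}\eta_i$. With $x_{i0}=y_i$ and $\eta_{i0}=u_i$, model (1) gives $x_{ik}=\phi_k(t_i)+\eta_{ik}$ for $0\le k\le p$. We write $[x]_T=\max\{-T,\min(x,T)\}$ and $\ell_n=(\log n/n)^{1/2}$. The inner product of $L^2[0,1]$ is $\langle\cdot,\cdot\rangle$. Positive constants $c,C$ may change from line to line.

### 2.1 Binned $M$-estimates

We first reduce the data to local robust location estimates, as Brown, Cai and Zhou (2008) do with medians. Divide $[0,1]$ into $N=\lfloor\sqrt n\rfloor$ bins of equal length and choose $M\ge1$. For $0\le k\le p$, let $Y_k^{\rm o}$ be the step function whose value on a bin $I$ is $[v]_M$, where $v$ solves
$$\sum_{i\text{ odd},\ t_i\in I}\arctan(x_{ik}-v)=0. \tag{4}$$
Define $Y_k^{\rm e}$ in the same way from the even indices.

To estimate $\beta$ we combine differencing (Yatchew, 1997) with Mallows weights. For $i\le n'=\lfloor n/2\rfloor$, let $\widetilde y_i=y_{2i}-y_{2i-1}$, and define $\widetilde{\mathbf x}_i,\widetilde\epsilon_i,\widetilde\eta_i$ likewise. With $L(x)=\int_0^x\arctan v\,dv$, set
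$$\widehat\beta=\arg\min_{\mathbf v\in\mathbb R^p}\Big\{\frac1{n'}\sum_{i=1}^{n'}\frac{L(\widetilde y_i-\mathbf v^{\rm T}\widetilde{\mathbf x}_i)}{1+\|\widetilde{\mathbf x}_i\|^2}+\frac{\|\mathbf v\|^2}{n}\Big\}. \tag{5}$$
Each $f\in\{g,\phi_0,\dots,\phi_p\}$ now has a raw estimate $Y_f$:
$$Y_g=Y_0^{\rm o}-\sum_{k=1}^p\widehat\beta_kY_k^{\rm o},\qquad Y_{\phi_k}=Y_k^{\rm e}.$$

### 2.2 The direct approach

We use the orthonormal basis $\{\varphi_\lambda\}$ of $L^2[0,1]$ of Cohen, Daubechies and Vial (1993), with $R$ vanishing moments. We take $R>\nu$ large enough that its elements belong to $C^\nu[0,1]$, and also $R>S$ when $a,b$ are given. The basis consists of scaling functions at a level $j_0$ and wavelets at levels $j=|\lambda|\ge j_0$. We need the following standard properties.

- At level $j$ there are at most $C2^j$ elements. They are supported on intervals of length at most $C2^{-j}$ with bounded overlap, and $\|\varphi_\lambda^{(l)}\|_\infty\le C2^{j(l+1/2)}$ for $l\le\nu$. The wavelets are orthogonal to polynomials of degree less than $R$.
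- The indices split into an interior set $\mathcal I$ and a set $\mathcal E$ with at most $C$ elements per level. The set $\mathcal E$ contains the scaling functions and the edge wavelets. For $\lambda\in\mathcal I$, $\varphi_\lambda$ and its first $\nu$ derivatives vanish at $0$ and $1$.
- The scaling functions at any level $J\ge j_0$ are orthonormal and satisfy the same size and support bounds. The orthogonal projection $P_J$ onto their span reproduces polynomials of degree less than $R$.

Given a level $J_0$, put $\widehat f=P_{J_0}Y_f$. The direct estimator of $\theta$ is
$$\widehat\theta=\int_0^1\widehat g^{(\nu)}(t)\,\widehat\phi^{(\nu)}(t)\,dt. \tag{6}$$

### 2.3 The clipped coefficient approach

For the optimal rate we treat the interior and the edges separately. Let $c_\lambda(f)=\langle f^{(\nu)},\varphi_\lambda\rangle$, so that $\theta_k=\sum_\lambda c_\lambda(g)c_\lambda(\phi_k)$. For $\lambda\in\mathcal I$ at level $j$, integration by parts gives
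$$c_\lambda(f)=2^{j(\nu-1/2)}\langle f,K_\lambda\rangle,\qquad K_\lambda=(-1)^\nu2^{-j(\nu-1/2)}\varphi_\lambda^{(\nu)}.$$
Define
$$Q_J(F,G)=\sum_{j=j_0}^J2^{(2\nu-1)j}\sum_{\lambda\in\mathcal I,\,|\lambda|=j}[\langle F,K_\lambda\rangle]_{T_{jJ}}\,[\langle G,K_\lambda\rangle]_{T_{jJ}},\qquad T_{jJ}=M2^{-js}+\Big(\frac{2^J}n\Big)^{1/2}.$$
Given two levels $J_0,J_1$, the second estimator is
$$\widehat\theta_k=Q_{J_1}(Y_g,Y_{\phi_k})+\sum_{\lambda\in\mathcal E,\,|\lambda|\le J_0}c_\lambda(\widehat g)\,c_\lambda(\widehat\phi_k),\qquad1\le k\le p. \tag{7}$$
Taking the two factors from different half samples is the usual device for quadratic functionals. The threshold $T_{jJ}$ uses the noise size of the finest level at every level. By symmetry of the errors, clipping then produces only a relative bias, which decays quickly in $J-j$. For this reason no logarithmic factor is lost.

## 3 Resistant selectors under replacement contamination

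### 3.1 Preliminaries: the target and the plug-in rule

Let $\mathbf e_i=(\epsilon_i,u_i,\eta_i^{\rm T})^{\rm T}$. The index $i$ is omitted for a generic copy of the errors. Let $\sigma\in(0,\infty)^{p+2}$ collect the values of a scale functional $\mathcal S$ at the laws of the coordinates of $\mathbf e$. We use only the following structure of the constants in (2):
$$(V,\mathbf w)=\Phi(\beta,\sigma,\mu),\qquad \mu=E\,H(\mathbf e,\sigma). \tag{8}$$
Here $H$ is a known vector function, and $\Phi$ is a known $C^1$ map on an open set $\mathcal O$ on which $V$ and the scales are positive.

Formula (15) of Boente and Rodriguez (2008) has this form, with $V=A_{{\rm R},2}/(4\nu)$ and $\mathbf w^{\rm T}\theta=A_{{\rm R},1}$. Indeed, let $\psi_1,\Psi$ be their scores, $w_2$ their weight function, and $\psi_2(\eta)=w_2(\|\eta\|)\eta$. Their expectations over two independent observations factor into sums of products of expectations over one. Hence the coordinates of $H$ can be taken to be the entries of $\psi_2(\eta)\eta^{\rm T}$ and finitely many products of the following factors:

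- $\psi_1,\psi_1',\Psi,\Psi'$ evaluated at standardized coordinates of $\mathbf e$;
- entries of $\psi_2(\eta)$ and of its Jacobian.

We take (2) and (8) as the definition of the target. The expansion that motivates them is not used.

Given $\widehat\theta$, the selector is computed as follows.

**Step 1.** Compute $\widehat u_i=y_i-\widehat\phi_0(t_i)$, $\widehat\eta_i=\mathbf x_i-\widehat\phi(t_i)$ and $\widehat\epsilon_i=\widehat u_i-\widehat\beta^{\rm T}\widehat\eta_i$, and collect them in $\widehat{\mathbf e}_i$.

**Step 2.** Apply $\mathcal S$ to the empirical laws of the coordinates of $\widehat{\mathbf e}_i$ to obtain $\widehat\sigma$. Put $\widehat\mu=n^{-1}\sum_i[H(\widehat{\mathbf e}_i,\widehat\sigma)]_M$, clipping each coordinate.

**Step 3.** Substitute $(\widehat\beta,\widehat\sigma,\widehat\mu,\widehat\theta)$ in (8) and (2). If the result is undefined, return $n^{-2/(4\nu+1)}$.

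### 3.2 Strong consistency

Throughout, $\nu\ge2$. We consider the following assumptions, in which $B\ge1$ is a constant.

**A.1.** The functions $g,\phi_1,\dots,\phi_p$ belong to $C^\nu[0,1]$.

**A.2.** The pairs $(\epsilon_i,\eta_i)$, $i\ge1$, are i.i.d., $\epsilon$ and $\eta$ are independent, $\epsilon\sim-\epsilon$ and $\eta\sim-\eta$. Moreover, $E[\eta\eta^{\rm T}1\{|\epsilon|\le B,\|\eta\|\le B\}]\succeq B^{-1}\mathbf I$.

**A.3.** With $t_0=0$ and $t_{n+1}=1$, we have $t_i-t_{i-1}\le B/n$ for $1\le i\le n+1$, and $t_i-t_{i-1}\ge1/(Bn)$ for $2\le i\le n$.

**A.4.** $\mathcal S$ is weakly continuous at the law of each coordinate of $\mathbf e$. Each coordinate of $H$ is either bounded and continuous, or a Lipschitz function of $\eta$ alone with finite expectation.

**A.5.** $(\beta,\sigma,\mu)\in\mathcal O$ and $\mathbf w^{\rm T}\theta\ne0$.

Assumption A.5 says that the target is well defined. For large $B$ and $n$, A.1 to A.4 follow from the model and the conditions under which Boente and Rodriguez derive the bandwidth and estimate its constants, namely their A.1 and B.1 to B.5 with a continuous scale functional. We make no assumption on pilot estimators, and the errors need not have densities.

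**Theorem 3.1.** *Assume A.1 to A.5 and let $m_n=o(n)$ be given. Choose $M=2^{J_0}\to\infty$ so that $M^{\nu+3}(\ell_n+m_n/n)\to0$. Then the selector based on (6) satisfies*
$$\sup_{z:\,d(z,Z)\le m_n}\left|\frac{\widehat h(z)}{h_{opt}}-1\right|\xrightarrow{a.s.}0 .$$

A *regular normal model* is a value of $\beta$ together with independent, centered, nondegenerate normal coordinates of $(\epsilon,\eta)$, such that $(\beta,\sigma,\mu)\in\mathcal O$ and $\mathbf w\ne0$.

**Proposition 3.1.** *Fix a regular normal model and assume A.3. Suppose that a sequence of selectors satisfies $\widehat h(Z)/h_{opt}\to1$ in probability for all $g,\phi\in C^\infty$ with $\mathbf w^{\rm T}\theta\ne0$. Then, for one such pair $(g,\phi)$, some $m_n=o(n)$ and some $c>0$,*
$$\liminf_n P\Big(\sup_{d(z,Z)\le m_n}|\widehat h(z)/h_{opt}-1|\ge c\Big)\ge\tfrac12 .$$

Thus the condition $m_n=o(n)$ in Theorem 3.1 cannot be weakened. Nor can one selector serve all such sequences under A.1 to A.5 alone.

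### 3.3 The minimax rate

For $a>0$, let $\|f\|_{C^a}$ be the sum of the supremum norms of the derivatives of $f$ up to order $\lceil a\rceil-1$ and the Hölder seminorm of order $a-\lceil a\rceil+1$ of the last one. Fix $a,b>\nu$, a constant $B$ and a compact set $\mathcal K\subset\mathcal O$. Let the design satisfy A.3. Let $\mathcal P$ be the class of models satisfying A.2 and the conditions below.

**B.1.** $\|g\|_{C^a}\le B$ and $\|\phi_k\|_{C^b}\le B$ for $1\le k\le p$.

**B.2.** $P(\|\eta\|>x)\le B/x$ for $x>0$.

**B.3.** $\mathcal S(F)=\inf\{v>0:\int\chi(x/v)\,dF(x)\le1/2\}$ for a fixed even Lipschitz function $\chi$, nondecreasing on $[0,\infty)$, with $\chi(0)=0$ and $\chi(\infty)=1$. Each coordinate $e_k$ of $\mathbf e$ satisfies $|E\chi(e_k/v)-1/2|\ge|v-\sigma_k|/B$ for $|v-\sigma_k|\le\sigma_k/2$.

**B.4.** $H$ is bounded, and it is Lipschitz on $\mathbb R^{p+2}\times\mathcal C$ for each compact $\mathcal C\subset(0,\infty)^{p+2}$.

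**B.5.** $(\beta,\sigma,\mu)\in\mathcal K$ and $|\mathbf w^{\rm T}\theta|\ge1/B$.

No moments of $\epsilon$ are required, and $\eta$ may have Cauchy tails. Condition B.4 holds, for instance, if $w_2(x)=(1+x^2)^{-1}$ and each score $\psi\in\{\psi_1,\Psi\}$ is $C^2$ with $\psi,\psi',\psi'',x\psi'(x),x\psi''(x)$ bounded. For the lower bounds the class must be rich enough.

**N.** $\mathcal K$ contains the value of $(\beta,\sigma,\mu)$ at a regular normal model, and $B$ exceeds a constant determined by that model and by $a,b,\nu,\chi$.

A selector is any positive, universally measurable function of the sample. Its risk under $m$ replacements is
$$\mathcal R_m(\widehat h)=\sup_{P\in\mathcal P}E_P\sup_{d(z,Z)\le m}\big|\log\{\widehat h(z)/h_{opt}\}\big|,$$
with outer expectation where necessary. With $\alpha=m/n$ and $\delta=\max(n^{-1/2},\alpha)$, define
$$h_0=\max\big\{n^{-\frac1{2s+1}},\alpha^{\frac1{s+1}}\big\},\qquad h_1=\max\big\{\delta^{\frac1S},(\delta/\sqrt n)^{\frac1{a+b+1/2}}\big\},\qquad r_{n,m}=h_0^{s-\nu+1}+h_1^D. \tag{9}$$
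Then $r_{n,m}$ has the order displayed in (3).

Let $\widehat h_m$ be the selector based on (7), with $M$ a large constant and $J_i=\max\{j_0,\lceil\log_2(1/h_i)\rceil\}$ for $i=0,1$. On $\mathcal P$, the quantity $\tau=\log(n^{2/(4\nu+1)}h_{opt})$ satisfies $|\tau|\le\bar\tau$ for a constant $\bar\tau$. Put $\widehat\tau_m=[\log(n^{2/(4\nu+1)}\widehat h_m)]_{\bar\tau}$.

We remove the dependence on $m$ by intersecting intervals, in the manner of Lepski (1990). Jain, Orlitsky and Ravindrakumar (2022) apply this idea to unknown contamination levels. Let $\widehat m$ be the least $m$ for which
$$\bigcap_{k=m}^n\,[\widehat\tau_k-2C_0r_{n,k},\ \widehat\tau_k+2C_0r_{n,k}]$$
is nonempty. Let $\widehat\tau$ be the midpoint of that intersection, and set $\widehat h_{\rm A}=n^{-2/(4\nu+1)}e^{\widehat\tau}$.

**Theorem 3.2.** *Let $a,b>\nu\ge2$, and let the design and $\mathcal P$ be as above. Take $M$, and then $C_0$, sufficiently large. There are constants $c,C,n_0$ such that the following hold for all $n\ge n_0$ and $0\le m\le n$.*

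*a) $\mathcal R_m(\widehat h_{\rm A})\le C\,r_{n,m}$.*

*b) Under N, every selector satisfies $\mathcal R_m(\widehat h)\ge c\,r_{n,m}$. This remains true if $m$, $\beta$ and the law of the errors are known.*

**Remark 3.1.** Without outliers the rate is $n^{-\rho}$, where
$$\rho=\min\Big\{\frac{D}{a+b+1/2},\ \frac D{2S},\ \frac{s-\nu+1}{2s+1}\Big\}<\frac12 . \tag{10}$$
The last exponent comes from the endpoints of the integral in (2). By (9), the rate $n^{-\rho}$ persists exactly when $m=O(n^\zeta)$, where
$$\zeta=\min\Big\{\frac12,\ 1-\frac{\rho(s+1)}{s-\nu+1}\Big\}.$$

**Remark 3.2.** The rate is not in general the uncontaminated rate plus a function of $\alpha$. Take $\nu=2$, $a=b=5/2$ and $m\asymp n^{0.55}$. The uncontaminated rate is $n^{-2/11}$, and the terms involving $\alpha$ alone are of order $n^{-0.18}$. The term in $\alpha/\sqrt n$ gives the slower rate $n^{-19/110}$.

## 4 Optimal empirical influence of a bandwidth selector

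Boente and Rodriguez measure influence by the change in $\log\widehat h$ caused by one additional observation, multiplied by the sample size. We use the worst-case replacement version
$${\rm EIF}^*(\widehat h)=n\sup_{d(z,z')=1}|\log\widehat h(z)-\log\widehat h(z')| .$$
A replacement is a deletion followed by an addition. Hence, if their measure is at most $\Gamma$ at all samples of size $n-1$ and all added points, then ${\rm EIF}^*\le2\Gamma$. The lower bounds below therefore apply to the worst case of their measure too.

For $\Gamma\ge1$ define
$$\log\widehat h_\Gamma(z)=\inf_{z'}\big\{\log\widehat h_{\rm A}(z')+\Gamma\,d(z,z')/n\big\}. \tag{11}$$
This is the Lipschitz extension formula of McShane (1934). Such extensions are also used to limit sensitivity in differential privacy (Blocki et al., 2013). Put
$$q_{n,\Gamma}=\Gamma^{-\frac{s-\nu+1}{\nu}}+(\Gamma\sqrt n)^{-\frac{D}{2\nu+1/2}}+\Gamma^{-\frac{D}{2\nu-s}},$$
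where the last term is omitted if $s\ge2\nu$.

**Theorem 4.1.** *Under the conditions of Theorem 3.2, including N,*
$$\inf_{\widehat h:\ {\rm EIF}^*(\widehat h)\le\Gamma}\mathcal R_m(\widehat h)\asymp r_{n,m}+q_{n,\Gamma},$$
*uniformly in $n\ge n_0$, $0\le m\le n$ and $\Gamma\ge1$. The selector $\widehat h_\Gamma$ satisfies the constraint and attains this order for all $m$ simultaneously.*

**Corollary 4.1.** *Under the same conditions, let $\Gamma_n\ge1$. There are selectors with ${\rm EIF}^*\le\Gamma_n$ and $\mathcal R_0\to0$ if and only if $\Gamma_n\to\infty$. There are selectors with ${\rm EIF}^*\le\Gamma_n$ and $\mathcal R_0=O(n^{-\rho})$ if and only if $\liminf\Gamma_n/n^\kappa>0$, where*
$$\kappa=\max\Big\{\frac12-\rho,\ \frac{\rho\nu}{s-\nu+1}\Big\}.$$

The influence of a uniformly consistent selector can thus be finite for each $n$, but it cannot be bounded in $n$. Table 1 shows that each exponent in (10) can be the active one.

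| $(a,b)$ | error exponent $\rho$ | outlier exponent $\zeta$ | influence exponent $\kappa$ |
|---|---|---|---|
| $(5/2,5/2)$ | $2/11$ | $1/2$ | $7/22$ |
| $(9/4,3)$ | $5/24$ | $11/24$ | $1/3$ |
| $(3,3)$ | $2/7$ | $3/7$ | $2/7$ |

Table 1: Optimal exponents for $\nu=2$.

## 5 Concluding Remarks

Strongly consistent plug-in selection is possible under any prescribed $o(n)$ replacements. Over the classes of Section 3.3, the joint effect of the sample size, the number of outliers and an influence bound is determined up to constants.

The selectors studied here differ from that of Boente and Rodriguez, and we make no optimality claim for theirs. The rule $\widehat h_{\rm A}$ uses $a,b,B$ and $\mathcal K$, and adaptation to unknown smoothness is not addressed. It involves only $O(\log n)$ distinct plug-in estimates, since $J_0$ and $J_1$ are monotone in $m$. Formula (11) is an existence result, for which we give no efficient algorithm. Small sample behavior has not been examined.

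## P Appendix: Proofs

The size and support bounds of Section 2.2 give, for $l\le\nu$,
$$\|(P_JF)^{(l)}\|_\infty\le C2^{Jl}\min\{\|F\|_\infty,\ 2^J\|F\|_1\}. \tag{P.1}$$
Subtracting a local Taylor polynomial shows that $\|(P_Jf-f)^{(l)}\|_\infty\to0$ for $f\in C^\nu[0,1]$ and $l\le\nu$. If $\|f\|_{C^v}\le C$ with $\nu<v\le S$, the same argument gives
$$\|(P_Jf-f)^{(l)}\|_\infty\le C2^{-J(v-l)},\qquad |c_\lambda(f)|\le C2^{-|\lambda|(v-\nu+1/2)}. \tag{P.2}$$

**Lemma P.1.** *Assume A.1 to A.3. For large $n$ there are an event $\Omega_n$, a variable $U\ge0$ and step functions $\xi_f$, $f\in\{g,\phi_0,\dots,\phi_p\}$, all determined by the errors, such that $P(\Omega_n^c)\le Cn^{-2}$, $EU\le Cn^{-1/2}$, and the following hold.*

*a) For each $k$, the $2N$ bin values of $\xi_g$ and $\xi_{\phi_k}$ are independent and symmetric, with variances at most $Cn^{-1/2}$. For $K\in L^2[0,1]$ and $x>0$,*
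$$P(|\langle\xi_f,K\rangle|\ge x)\le2\exp(-cnx^2/\|K\|_2^2).$$

*b) On $\Omega_n$ we have $U\le C\ell_n$, and $\|(P_J\xi_f)^{(l)}\|_\infty\le C2^{J(l+1/2)}\ell_n$ for $l\le\nu$ and $2^J\le n$.*

*c) There are $\alpha_0,M_0>0$ such that on $\Omega_n$, for all $M\ge M_0$, $\alpha\le\alpha_0$ and $z$ with $d(z,Z)\le\alpha n$, we have $\|\widehat\beta-\beta\|\le C(U+\alpha)$ and*
$$Y_f=f+\xi_f+\Delta_f+\Delta_f^*,\qquad\|\Delta_f\|_\infty\le CMU,\qquad\|\Delta_f^*\|_1\le CM^2\alpha .$$

*The constants depend only on $p$, $B$, the basis, and bounds for $\|\beta\|$ and for $g,\phi$ and their first derivatives.*

**Proof.** Call an index $i$ *central* if $|\epsilon_i|\le B$ and $\|\eta_i\|\le B$. By A.2, this has probability at least $B^{-3}$. By A.3, each bin contains between $c\sqrt n$ and $C\sqrt n$ indices of each parity.

*The noise.* Fix $k$, a bin and a parity. Let $\xi$ be the root of (4) with $\eta_{ik}$ in place of $x_{ik}$, clipped to $[-1,1]$. It is an odd function of the errors in that half bin. We have $E\arctan\eta_{ik}=0$, and $\eta_{ik}$ is bounded when $i$ is central. Hence $E\arctan(\eta_{ik}-x)\le-cx$ for $0\le x\le1$. Hoeffding's inequality gives
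$$P(|\xi|>x)\le2\exp(-c\sqrt n\,x^2),\qquad x>0 .$$
These variables define step functions $\xi_k^{\rm o},\xi_k^{\rm e}$. Put $\xi_g=\xi_0^{\rm o}-\sum_{k\ge1}\beta_k\xi_k^{\rm o}$ and $\xi_{\phi_k}=\xi_k^{\rm e}$. Their bin values are independent, symmetric and sub-Gaussian with variance proxy $Cn^{-1/2}$. Since $\sum_I(\int_IK)^2\le\|K\|_2^2/N$, part a) follows.

*The event.* Put
$$U=n^{-1/2}+\Big\|\frac1{n'}\sum_i\arctan(\widetilde\epsilon_i)\frac{\widetilde\eta_i}{1+\|\widetilde\eta_i\|^2}\Big\|.$$
The summands are independent, bounded and centered, so $EU\le Cn^{-1/2}$. Let $\mathcal G$ be the set of pairs whose two indices are central. By symmetry and A.2, $E[\widetilde\eta_i\widetilde\eta_i^{\rm T}1\{i\in\mathcal G\}]\succeq2B^{-4}\mathbf I$. Let $\Omega_n$ be the event on which:

- all the variables $\xi$ lie in $[-1/2,1/2]$, and each half bin has at least $c\sqrt n$ central indices;
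- $U\le C\ell_n$ and $n'^{-1}\sum_{i\in\mathcal G}\widetilde\eta_i\widetilde\eta_i^{\rm T}\succeq B^{-4}\mathbf I$;
- all scaling coefficients of the $\xi_f$ at levels with $2^J\le n$ are at most $C\ell_n$ in absolute value.

Hoeffding's inequality, part a) and a union bound give $P(\Omega_n^c)\le Cn^{-2}$. Part b) follows from the size and support bounds. We work on $\Omega_n$ from now on.

*The regression parameter.* An unreplaced pair satisfies $\widetilde{\mathbf x}_i=\widetilde\eta_i+O(1/n)$ and $\widetilde y_i-\beta^{\rm T}\widetilde{\mathbf x}_i=\widetilde\epsilon_i+O(1/n)$. Every summand in (5) is convex, with gradient bounded by an absolute constant. The gradient of the criterion at $\beta$ therefore has norm at most $C(U+\alpha)$.

Keeping only the unreplaced pairs in $\mathcal G$, the Hessian on $\|\mathbf v-\beta\|\le1$ is at least $c\{B^{-4}-C(\alpha+1/n)\}\mathbf I$. For small $\alpha_0$ and large $n$, convexity gives $\|\widehat\beta-\beta\|\le C(U+\alpha)$.

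*The step functions.* Fix $k$, a bin $I$ and a parity. Let $G(v)$ be the left side of (4) computed from $Z$, with root $v_0$. The root is monotone in the data and translation equivariant. Hence $|v_0-\phi_k(t)-\xi|\le C/N$ for $t\in I$, and $|v_0|\le M_0$ for a constant $M_0\ge1$. The central indices give $-G'\ge c\sqrt n/M^2$ on $[-M,M]$.

Let $m_I$ be the number of replacements in $I$. Let $G_z$ be the function computed from $z$, and $v_1$ its clipped root. Then $|G_z-G|\le\pi m_I$. If $v_1>v_0$, then $G_z(v_1)\ge0$, and so
$$-\pi m_I\le G(v_1)\le-c\sqrt n\,M^{-2}(v_1-v_0).$$
The other case is symmetric. Thus $|v_1-v_0|\le CM^2m_I/\sqrt n$. Integrating over the bins proves the decomposition for $Y_k^{\rm o}$ and $Y_k^{\rm e}$.

Finally, $Y_g$ differs from $Y_0^{\rm o}-\sum_{k\ge1}\beta_kY_k^{\rm o}$ by at most $CM(U+\alpha)$ in supremum norm. We split this difference between $\Delta_g$ and $\Delta_g^*$. □

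The residuals will be controlled through $\bar e_n=n^{-1}\sum_i\min(1,\|\widehat{\mathbf e}_i-\mathbf e_i\|)$. In the setting of part c), their definition gives
$$\bar e_n\le\alpha+C\max_{0\le k\le p}\|\widehat\phi_k-\phi_k\|_\infty+\frac1n\sum_i\min(1,\|\widehat\beta-\beta\|\,\|\eta_i\|). \tag{P.3}$$

**Proof of Theorem 3.1.** With probability one, $\Omega_n$ holds eventually and the empirical law of the $\mathbf e_i$ converges weakly to the law of $\mathbf e$. Also with probability one, $n^{-1}\sum_i[H_0(\eta_i)]_M\to EH_0(\eta)$ for each integrable Lipschitz coordinate $H_0$ of $H$. This follows from the strong law applied to $H_0$ and to $|H_0|1\{|H_0|>k\}$, $k\in\mathbb N$. Fix such an outcome and any sequence $z_n$ with $d(z_n,Z)\le m_n$.

By Lemma P.1 and (P.1), $\widehat\beta\to\beta$ and, for $l\le\nu$,
$$\|(\widehat f-P_{J_0}f)^{(l)}\|_\infty\le CM^{\nu+3}(\ell_n+m_n/n)\to0 .$$
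Hence $\widehat f^{(l)}\to f^{(l)}$ uniformly, and $\widehat\theta\to\theta$.

By (P.3) and tightness of the empirical laws of the $\eta_i$, we have $\bar e_n\to0$. The empirical law of the residuals therefore converges weakly to the law of $\mathbf e$. By A.4, $\widehat\sigma\to\sigma$, and the coordinates of $\widehat\mu$ that come from bounded continuous functions converge to those of $\mu$. For any other coordinate,
$$\frac1n\sum_i\big|[H_0(\widehat\eta_i)]_M-[H_0(\eta_i)]_M\big|\le\frac{2Mm_n}n+C\max_k\|\widehat\phi_k-\phi_k\|_\infty\to0 .$$
Thus $\widehat\mu\to\mu$, and A.5 gives $\widehat h(z_n)/h_{opt}\to1$. The sequence $z_n$ was arbitrary, so the supremum tends to zero. □

**Lemma P.2.** *Take $M$, and then $C_0$, sufficiently large. For $P\in\mathcal P$ and $n\ge n_0$ there is a variable $W=W(Z)\ge0$ with $EW\le Cr_{n,0}$ such that*
$$|\widehat\tau_m(z)-\tau|\le C_0r_{n,m}+W\quad\text{for all }m\text{ and all }z\text{ with }d(z,Z)\le m .$$
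*The constants do not depend on $P$.*

**Proof.** We always have $|\widehat\tau_m-\tau|\le2\bar\tau$. This settles the case $\alpha>\alpha_0$, in which $r_{n,m}\ge c$. By including $2\bar\tau1_{\Omega_n^c}$ in $W$, we may also work on $\Omega_n$.

Let $\bar J_0,\bar J_1$ be the levels for $m=0$, so that $J_i\le\bar J_i$. From (9),
$$\alpha\le h_0^{s+1},\quad\delta\le h_0^{s+1/2},\quad\ell_n\le Ch_0^s,\quad\delta\le h_1^S,\quad\delta n^{-1/2}\le h_1^{a+b+1/2}. \tag{P.4}$$
Fix $1\le k\le p$. The variables $W_1,W_2,W_3$ below depend neither on $m$ nor on $z$.

*Interior coefficients.* Put $\Lambda_J=\sum_{j=j_0}^J2^{2\nu j}T_{jJ}$, which increases with $J$. Clipping is a contraction, and $\sum_{\lambda\in\mathcal I,|\lambda|=j}|K_\lambda|\le C2^j$. Therefore
$$|Q_J(F,G)-Q_J(F_1,G_1)|\le C\Lambda_J(\|F-F_1\|_1+\|G-G_1\|_1). \tag{P.5}$$
If $s<2\nu$, geometric summation gives
$$\sum_{J\le J_1}\Lambda_J\le Cn^{-1/2}h_1^{-2\nu-1/2}+Ch_1^{s-2\nu}.$$
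If $s\ge2\nu$, the last term is replaced by $C\log^2(e/\delta)$. By (P.4), $\delta\log^2(e/\delta)\le Ch_0^{s-\nu+1}$, and in both cases
$$\delta\sum_{J\le J_1}\Lambda_J\le Cr_{n,m}. \tag{P.6}$$

Let $Q_J^0=Q_J(g+\xi_g,\phi_k+\xi_{\phi_k})$. By (P.5), it is a function of $2N$ independent bin values with Lipschitz constant $C\Lambda_J/N$ in each. The Efron–Stein inequality and Lemma P.1 a) give
$${\rm Var}\,Q_J^0\le C\Lambda_J^2/n. \tag{P.7}$$

For the bias, let $X$ be a symmetric variable. The map $x\mapsto E[x+X]_T$ is Lipschitz, vanishes at zero, and has derivative $P(|x+X|<T)$ almost everywhere. Hence
$$E[x+X]_T=x(1-\vartheta),\qquad0\le\vartheta\le P(|X|\ge T-|x|).$$
By (P.2), for large $M$ we have $|\langle f,K_\lambda\rangle|\le M2^{-js}$ for $f=g,\phi_k$. Apply the last display with $x=\langle f,K_\lambda\rangle$, $X=\langle\xi_f,K_\lambda\rangle$ and $T=T_{jJ}$. Since $\|K_\lambda\|_2^2\le C2^j$, Lemma P.1 a) gives $\vartheta\le2\exp(-c2^{J-j})$. The two factors in each term of $Q_J^0$ are independent. Using (P.2) with exponents $a$ and $b$, we obtain
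$$\Big|EQ_J^0-\sum_{\lambda\in\mathcal I}c_\lambda(g)c_\lambda(\phi_k)\Big|\le C\sum_{j\le J}2^{-jD}e^{-c2^{J-j}}+C\sum_{j>J}2^{-jD}\le C2^{-JD}.$$

By (P.5) and Lemma P.1 c), $|Q_{J_1}(Y_g,Y_{\phi_k})-Q_{J_1}^0|\le C\Lambda_{J_1}(U+\alpha)$. In view of (P.6), the interior part of (7) has error at most $Cr_{n,m}+W_1$, where
$$W_1=CU\Lambda_{\bar J_1}+\sum_{J\le\bar J_1}|Q_J^0-EQ_J^0| .$$
From (P.7), and (P.6) with $m=0$, we get $EW_1\le Cr_{n,0}$.

*Edge coefficients.* For $\lambda\in\mathcal E$ at level $j$ and $F\in C^\nu[0,1]$,
$$c_\lambda(F)=F^{(\nu-1)}\varphi_\lambda\Big|_0^1-\int_0^1F^{(\nu-1)}\varphi_\lambda' .$$
This is the integral of $F^{(\nu-1)}$ against a signed measure of total variation at most $C2^{j/2}$. Put $\varrho=h_0^{s-\nu+1}$. By (P.1), (P.2), (P.4) and Lemma P.1,
$$\|(\widehat f-f-P_{J_0}\xi_f)^{(\nu-1)}\|_\infty\le C(\varrho+h_0^{1-\nu}\ell_n+h_0^{-\nu}\alpha)\le C\varrho .$$
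Let $X_{\lambda J}=2^{-j/2}\{|c_\lambda(P_J\xi_g)|+|c_\lambda(P_J\xi_{\phi_k})|\}$. Then, for $f=g,\phi_k$,
$$|c_\lambda(\widehat f)-c_\lambda(f)|\le C2^{j/2}(\varrho+X_{\lambda J_0}).$$
For each $t$, $(P_J\xi_f)^{(\nu-1)}(t)=\langle\xi_f,K\rangle$ for some $K$ with $\|K\|_2^2\le C2^{J(2\nu-1)}$. Lemma P.1 a) and Minkowski's inequality give $EX_{\lambda J}^2\le Cv_J^2$, where $v_J=2^{J(\nu-1/2)}n^{-1/2}$.

By (P.2), the edge part of (7), including the omitted levels, has error at most
$$Ch_0^{D+1}+C\sum_{\lambda\in\mathcal E,\,j=|\lambda|\le J_0}\big\{2^{-j(s-\nu)}(\varrho+X_{\lambda J_0})+2^j(\varrho^2+X_{\lambda J_0}^2)\big\}.$$
Since $s>\nu$, $2^{J_0}\varrho\le C$ and $D\ge s-\nu$, this is at most $C\varrho+W_2$, where
$$W_2=C\sum_{J\le\bar J_0}\ \sum_{\lambda\in\mathcal E,\,j=|\lambda|\le J}\big\{2^{-j(s-\nu)}X_{\lambda J}+2^jX_{\lambda J}^2\big\}.$$
Moreover,
$$EW_2\le C\sum_{J\le\bar J_0}(v_J+2^Jv_J^2)\le Cn^{-(s-\nu+1)/(2s+1)}\le Cr_{n,0}.$$

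*The remaining parameters.* Lemma P.1, (P.1), (P.2) and (P.4) give $\|\widehat\beta-\beta\|\le Ch_0^s$ and
$$\max_{0\le k\le p}\|\widehat\phi_k-\phi_k\|_\infty\le C(h_0^s+h_0^{-1/2}\ell_n+\alpha/h_0)\le Ch_0^{s-1/2}.$$
Let $G_n$ be the largest Kolmogorov distance between the empirical and true laws of $\|\eta\|$ and of the absolute values of the coordinates of $\mathbf e$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $EG_n\le Cn^{-1/2}$. For a monotone function of one of these variables with values in $[0,1]$, the empirical and true means differ by at most $G_n$.

By B.2, $E\min(1,Ch_0^s\|\eta\|)\le Ch_0^s\log(e/h_0)$. Since $\nu\ge2$, (P.3) yields $\bar e_n\le Cr_{n,m}+G_n$.

For each coordinate $e_k$ of $\mathbf e$, uniformly in $|v-\sigma_k|\le\sigma_k/2$,
$$\Big|\frac1n\sum_i\chi(\widehat e_{ik}/v)-E\chi(e_k/v)\Big|\le C(\bar e_n+G_n).$$
If $\bar e_n+G_n$ is below a small constant, monotonicity in $v$ and B.3 give $\|\widehat\sigma-\sigma\|\le C(\bar e_n+G_n)$. Taking $M\ge\|H\|_\infty$, B.4 then gives
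$$\|\widehat\sigma-\sigma\|+\|\widehat\mu-\mu\|\le Cr_{n,m}+W_3,\qquad W_3=CG_n+\Big\|\frac1n\sum_iH(\mathbf e_i,\sigma)-\mu\Big\|.$$
Here $EW_3\le Cn^{-1/2}$.

*Conclusion.* Let $W'$ be the sum of $W_3$ and of the variables $W_1,W_2$ over $1\le k\le p$. By B.1 and B.5, the values of $(\beta,\sigma,\mu,\theta)$ lie in a compact set, on a fixed neighborhood of which $\tau$ is Lipschitz. If $r_{n,m}+W'$ is below a small constant, the preceding bounds give $|\widehat\tau_m-\tau|\le C(r_{n,m}+W')$. Otherwise the same inequality follows from $|\widehat\tau_m-\tau|\le2\bar\tau$. Take $W=CW'+2\bar\tau1_{\Omega_n^c}$. □

**Proof of Theorem 3.2 a).** By (9), $r_{n,m}$ is nondecreasing in $m$, and
$$r_{n,1}=r_{n,0},\qquad r_{n,n}=2,\qquad r_{n,\min(m+k,n)}\le C(r_{n,m}+r_{n,k}). \tag{P.8}$$
In particular, $r_{n,m+1}\le Cr_{n,m}$. We may assume that $W\le2\bar\tau\le C_0$.

Given $z$, let $m_*$ be the least $k\ge d(z,Z)$ with $C_0r_{n,k}\ge W$. By Lemma P.2, all the intervals with $k\ge m_*$ contain $\tau$. Hence $\widehat m\le m_*$ and $|\widehat\tau-\tau|\le4C_0r_{n,m_*}$. If $m_*>d(z,Z)$, then $r_{n,m_*}\le Cr_{n,m_*-1}\le CW/C_0$. In either case,
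$$|\log\{\widehat h_{\rm A}(z)/h_{opt}\}|\le C(r_{n,d(z,Z)}+W)\quad\text{for every }z. \tag{P.9}$$
Taking the supremum over $d(z,Z)\le m$ and then the expectation proves the claim. □

**Proof of Theorem 3.2 b).** Fix the regular normal model in N. It satisfies A.2, B.2 and B.3 for large $B$; for B.3, note that $v\mapsto E\chi(e_k/v)$ has a continuous negative derivative. We may assume that the first coordinate of $\mathbf w$ is nonzero, and we set $\phi_2=\dots=\phi_p=0$.

The map $(y_i,\mathbf x_i)\mapsto(y_i-\beta^{\rm T}\mathbf x_i,\mathbf x_i)$ preserves $d$. The coordinates $x_{i2},\dots,x_{ip}$ have a fixed law, and we take them identical in all couplings. There remain two independent normal sequences with means $g(t_i)$ and $\phi_1(t_i)$, and
$$\tau=\text{const}-\tfrac2{4\nu+1}\log|\theta_1| .$$
Relabel $g,\phi_1$ as $f_1,f_2$, so that their smoothness indices are $s$ and $S$. Put $f_*(t)=t^\nu/\nu!$.

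Consider two finite subfamilies of $\mathcal P$ on which $\tau$ takes constant values $\tau_+$ and $\tau_-$. Suppose that samples $Z_\pm$ from their uniform mixtures can be coupled so that
$$P\{d(Z_+,Z_-)\le m\}\ge1/2 . \tag{P.10}$$
On this event, $Z_-$ lies within distance $m$ of both samples, so the two losses add up to at least $|\tau_+-\tau_-|$. Therefore
$$\mathcal R_m(\widehat h)\ge|\tau_+-\tau_-|/4 . \tag{P.11}$$
Condition (P.10) holds if the total variation distance between the mixtures is at most $1/2$. By Markov's inequality, it also holds if some coupling has $E\,d(Z_+,Z_-)\le m/2$.

Write ${\rm Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products, and ${\rm Hel}$ bounds the total variation distance. Suppose two normal sequences with the same fixed variance have means differing by $(v_i)$. Then ${\rm Hel}^2\le C\sum v_i^2$, and coordinatewise maximal coupling produces at most $C\sum|v_i|$ disagreements in expectation. Below, $\gamma\in(0,1/2)$ is a small constant.

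*The edge term.* Take $\Upsilon_0\in C^\infty[0,\infty)$ vanishing on $[1,\infty)$, with $\Upsilon_0^{(\nu-1)}(0)=-1$. Consider
$$f_1=f_*\pm\gamma h_0^s\,\Upsilon_0(t/h_0),\qquad f_2=f_* .$$
The perturbation has $C^s$ norm at most $C\gamma$, and $\theta_1=1\pm\gamma h_0^{s-\nu+1}$. By N, both models belong to $\mathcal P$. At most $Cnh_0$ means are changed.

If $h_0=n^{-1/(2s+1)}$, then ${\rm Hel}^2\le C\gamma^2$. Otherwise $h_0^{s+1}=\alpha$, and there is a coupling with $E\,d\le C\gamma nh_0^{s+1}=C\gamma m$. For small $\gamma$, (P.11) gives $\mathcal R_m\ge ch_0^{s-\nu+1}$.

*The interior term.* Let $h=1/\lceil1/h_1\rceil$, so that $h_1/2\le h\le h_1$. By (9),
$$\Xi:=h^S\min(1,\sqrt n\,h^{s+1/2})\le\delta . \tag{P.12}$$
Take $\Upsilon_1\in C^\infty(\mathbb R)$ supported in $(0,1)$, with $\int(\Upsilon_1^{(\nu)})^2=1$. For independent uniform signs $\omega_k$, $0\le k<1/h$, consider
$$f_1=f_*+\gamma h^s\sum_k\omega_k\Upsilon_1(t/h-k),\qquad f_2=f_*\pm\gamma h^S\sum_k\omega_k\Upsilon_1(t/h-k).$$
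The perturbations have norms at most $C\gamma$ in $C^s$ and $C^S$ respectively. Since $\int\Upsilon_1^{(\nu)}=0$, we have $\theta_1=1\pm\gamma^2h^D$ for every choice of signs. All these models belong to $\mathcal P$.

The two mixtures are products over the $1/h$ blocks. In one block, let $F_\pm$ and $G_\pm$ be the laws of the first and second sequences when the bump has sign $\pm$. The block laws of the mixtures are
$$\Pi_\pm=\tfrac12(F_+\otimes G_\pm+F_-\otimes G_\mp).$$
Each block has at most $Cnh$ points, so
$${\rm Hel}^2(F_+,F_-)\le C\min(1,nh^{2s+1}),\qquad{\rm Hel}^2(G_+,G_-)\le C\gamma^2nh^{2S+1}.$$

Suppose first that $m\le\sqrt n$, so that $\delta=n^{-1/2}$. We have
$$\Pi_+\pm\Pi_-=\tfrac12(F_+\pm F_-)\otimes(G_+\pm G_-).$$
The quantity $\int(dP-dQ)^2/(dP+dQ)$ always lies between ${\rm Hel}^2(P,Q)$ and $2{\rm Hel}^2(P,Q)$, and it factorizes for $\Pi_\pm$. Hence
$${\rm Hel}^2(\Pi_+,\Pi_-)\le2\,{\rm Hel}^2(F_+,F_-)\,{\rm Hel}^2(G_+,G_-).$$
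Summing over blocks and using (P.12), the squared Hellinger distance between the mixtures is at most $C\gamma^2n\Xi^2\le C\gamma^2$.

Suppose now that $m>\sqrt n$, so that $\delta=m/n$. Let $\varpi\le C\min(1,\sqrt n\,h^{s+1/2})$ be the total variation distance between $F_+$ and $F_-$. There are probability measures $F_0,R_\pm$ with $F_\pm=(1-\varpi)F_0+\varpi R_\pm$. Then
$$\Pi_\pm=(1-\varpi)\,F_0\otimes\frac{G_++G_-}2+\frac\varpi2\,R_+\otimes G_\pm+\frac\varpi2\,R_-\otimes G_\mp .$$
Couple these two mixtures component by component. In the first component, take identical samples. In the other two, take identical first sequences and couple the second sequences coordinatewise. The expected number of disagreements in the block is at most $C\varpi\gamma nh^{S+1}$. Coupling the blocks independently gives $E\,d\le C\gamma n\Xi\le C\gamma m$.

In both cases (P.10) holds for small $\gamma$. Then (P.11) gives $\mathcal R_m\ge ch_1^D$, which completes the proof. □

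**Proof of Proposition 3.1.** Use the reduction to two normal sequences from the preceding proof, with $f_2=f_*$. Let $Z$ correspond to $f_1=f_*$. For $k\ge1$, let $Z^{(k)}$ correspond to $f_1=f_*+k^{1-\nu}\Upsilon_0(kt)$. The values of $\theta_1$ are $1$ and $2$, and the means differ by at most $C/k$. There is thus a coupling with $P\{d(Z,Z^{(k)})\le Cn/k\}\ge1/2$.

Let $h_{opt}$ be the target under the law of $Z$. For each fixed $k$, the hypothesis gives $\widehat h(Z^{(k)})/h_{opt}\to2^{-2/(4\nu+1)}$ in probability. The same holds along a sequence $k_n\to\infty$ that increases slowly enough. Take $m_n=\min(n,\lceil Cn/k_n\rceil)$. □

**Proof of Theorem 4.1.** By (9),
$$r_{n,k}\asymp r_{n,0}+\sum_iA_i(k/n)^{\pi_i},$$
where
$$\pi_1=\frac{s-\nu+1}{s+1},\quad\pi_2=\frac D{a+b+1/2},\quad\pi_3=\frac DS,\qquad A_1=A_3=1,\quad A_2=n^{-\pi_2/2}.$$
If $s\ge2\nu$, then $\pi_3\ge1$, so the third term is dominated by the first and we omit it. All retained exponents lie in $(0,1)$. Put
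$$\alpha_i=(A_i/\Gamma)^{1/(1-\pi_i)}\le1,\qquad q_i=\Gamma\alpha_i=A_i\alpha_i^{\pi_i}.$$
Direct calculation gives $\sum_iq_i=q_{n,\Gamma}$.

*Upper bound.* The infimum in (11) is finite because $\widehat\tau$ is bounded. The triangle inequality for $d$ gives ${\rm EIF}^*(\widehat h_\Gamma)\le\Gamma$. Let $d(z,Z)\le m$. Taking $z'=z$ in (11) and using (P.9),
$$\log\{\widehat h_\Gamma(z)/h_{opt}\}\le C(r_{n,m}+W).$$
Applying (P.9) and (P.8) to every $z'$,
$$\log\{\widehat h_\Gamma(z)/h_{opt}\}\ge-C(r_{n,m}+W)-\max_{0\le k\le n}\{Cr_{n,k}-\Gamma k/n\}.$$
With $x=k/(n\alpha_i)$, we have
$$CA_i(k/n)^{\pi_i}-\frac{\Gamma k}{3n}=q_i\Big(Cx^{\pi_i}-\frac x3\Big)\le C'q_i .$$
The maximum is therefore at most $C(r_{n,0}+q_{n,\Gamma})$. Taking expectations proves the upper bound.

*Lower bound.* Let ${\rm EIF}^*(\widehat h)\le\Gamma$. Changing one observation at a time gives $\mathcal R_k(\widehat h)\le\mathcal R_0(\widehat h)+\Gamma k/n$. Fix $i$ and $x\in(0,1)$, and take $k=\lfloor xn\alpha_i\rfloor<n$. By Theorem 3.2 b) and (P.8),
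$$\mathcal R_0(\widehat h)\ge c\,r_{n,k+1}-\Gamma k/n\ge q_i(c'x^{\pi_i}-x).$$
For a small fixed $x$ the bracket is positive. Hence $\mathcal R_m(\widehat h)\ge\mathcal R_0(\widehat h)\ge cq_{n,\Gamma}$. Theorem 3.2 b) also gives $\mathcal R_m(\widehat h)\ge cr_{n,m}$. □

**Proof of Corollary 4.1.** The first statement holds because $q_{n,\Gamma_n}\to0$ exactly when $\Gamma_n\to\infty$. Next, $q_{n,\Gamma_n}=O(n^{-\rho})$ exactly when $\Gamma_n\ge cn^{\kappa_i}$ for each retained $i$, where
$$\kappa_1=\frac{\rho\nu}{s-\nu+1},\qquad\kappa_2=\frac{\rho(a+b+1/2)}D-\frac12-\rho,\qquad\kappa_3=\frac{\rho S}D-\rho .$$
By (10), $\kappa_2$ and $\kappa_3$ are at most $1/2-\rho$. If $\rho$ equals the first or second exponent in (10), equality holds for $\kappa_2$ or $\kappa_3$ respectively. In the latter case $\kappa_3$ is retained, since $\rho<1/2$ forces $s<2\nu$. If $\rho$ equals the third exponent, then $\kappa_1=\nu/(2s+1)>1/2-\rho$. In every case the largest retained $\kappa_i$ equals $\kappa$. □
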